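\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\vx}{\bm x}
\newcommand{\vu}{\bm u}
\newcommand{\vz}{\bm z}
\newcommand{\vb}{\bm\beta}
\newcommand{\vD}{\bm\Delta}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}

\title{A Short Proof of the Error Bound for Quantile Regression with a Group Penalty across Multiple Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the finite-sample error bound of Li and Sherwood for $K$ quantile regressions tied together by a group lasso penalty. Subtracting a squared $L^1$-norm from the centered loss splits it into $K$ single-quantile problems, and Jensen's inequality recombines them whatever their dependence. One scalar inequality then controls both the loss and its subgradient, so no vector concentration inequality is needed. The tuning parameter, the probability and the form of the bound are unchanged. The original statement contains an undefined constant. We give it an explicit value, proportional to $\sqrt K$, and show that this order is necessary. The resulting rate of convergence allows $K$ to increase with the sample size.
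\end{abstract}

\section{Introduction}

Stock returns are heavy-tailed and their spread changes with economic conditions, which makes quantile regression \citep{KB78} a natural tool for forecasting them. With many candidate predictors, fitting each quantile under its own penalty can produce a different model at every level. \citet{ZY08} avoid this with a sup-norm penalty across quantiles. \citet{LS25} use the group lasso of \citet{YL06} instead, and apply the resulting estimator, gQ-Lasso, to the equity premium. Their main theoretical result, Theorem 3.1, bounds its estimation error in finite samples.

The closest earlier work treats one quantile per optimization problem. \citet{BC11} analyze the lasso penalty and \citet{Kato11} the group lasso, building on the cone condition of \citet{BRT09} and the use of convexity and contraction in \citet{vdG08}. \citet{LS25} adapt Kato's proof. Their argument has four lemmas of its own and imports four results: symmetrization of probabilities \citep[Lemma 2.3.7]{vdVW96}, the contraction theorem \citep[Theorem 4.12]{LT91}, Kato's exponential moment bound for vector Rademacher sums, and the vector Bernstein inequality of \citet{Gross11}.

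The difficulty specific to multiple quantiles is that each observation enters the loss through $K$ linear predictors. \citet{LS25} apply the scalar contraction theorem as though the loss depended only on their sum, which leaves a gap. Bounding each quantile over a common ball and adding the results gives a factor $K$ in place of $\sqrt K$. Multivariate contraction inequalities are available \citep{vdG13,Maurer16}, but they add another tool to the list.

We keep the deterministic outline of these papers and replace the probabilistic part. Let $\vD_k$ be the error at quantile $k$ and $\vD^j$ the error for predictor $j$. The triangle inequality in $\Real^K$, applied to the vectors $(|\Delta_{1j}|,\ldots,|\Delta_{Kj}|)$, gives
\begin{equation}\label{mink}
\sum_{k=1}^K\|\vD_k\|_1^2\le\Big(\sum_{j=0}^p\|\vD^j\|_2\Big)^2 .
\end{equation}
The left side has one term per quantile. A constraint on the group norm can therefore be traded for a penalty $\|\vD_k\|_1^2$ at each quantile, and the supremum of the centered loss splits into $K$ unconstrained suprema. Each is dominated by the square of a maximum of $p+1$ scalar averages. Quadratic offsets of this kind appear in \citet{LRS15}, and \citet{KRV22} combine them with contraction and exponential moments. Here their purpose is to separate the quantiles.

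The proof is simpler in three respects. First, the subgradient and the centered loss share one tail bound, obtained from Hoeffding's lemma and the inequalities of Jensen and Markov. This removes both vector concentration inequalities. Second, the number of quantiles requires no multivariate contraction, peeling or union bound over levels. Third, the one scalar comparison that remains is proved directly in two paragraphs, so none of the four imported results is assumed.

Section \ref{sec:model} describes the estimator and Section \ref{sec:theory} states the results. Complete proofs are in the supplemental material at the end of the paper.

\section{Model}\label{sec:model}

\subsection{Notation}
A vector $\vD\in\Real^{K(p+1)}$ has entries $\Delta_{kj}$, with $k\in\{1,\ldots,K\}$ and $j\in\{0,\ldots,p\}$. Fixing $k$ gives the block $\vD_k\in\Real^{p+1}$, and fixing $j$ gives the group $\vD^j\in\Real^K$. We write $\|\vD\|_{2,1}=\sum_{j=0}^p\|\vD^j\|_2$, and $I(\cdot)$ for an indicator.

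\subsection{The Model and the Estimator}
The pairs $(y_i,\vx_i)$, $i=1,\ldots,n$, are independent and identically distributed, with $\vx_i=(x_{i0},\ldots,x_{ip})^\top$ and $x_{i0}=1$. At levels $0<\tau_1<\cdots<\tau_K<1$, the errors $\epsilon_i^k=y_i-\vx_i^\top\vb_k^*$ satisfy $P(\epsilon_i^k<0\mid\vx_i)=\tau_k$. With $\rho_\tau(w)=w[\tau-I(w\le0)]$, the estimator $\hat\vb$ is any minimizer of
\begin{equation*}
L_\lambda(\vb)=\frac1n\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-\vx_i^\top\vb_k)+\lambda\sum_{j=1}^p\|\vb^j\|_2 .
\end{equation*}

\section{Theoretical Properties}\label{sec:theory}

Let $\cS=\{j\ge1:\vb^{*j}\ne\bm0\}$, $s=|\cS|$ and $\bar\cS=\cS\cup\{0\}$. The conditions on the design refer to the cone
\begin{equation*}
\cC=\Big\{\vD:\ \sum_{j\notin\bar\cS}\|\vD^j\|_2\le3\sum_{j\in\bar\cS}\|\vD^j\|_2\Big\}.
\end{equation*}
All constants below are positive.

\begin{condition}\label{cDens}
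Given $\vx_i$, the response has a differentiable density $f_i$, with $f_i(\vx_i^\top\vb_k^*)\ge c_1$ for every $k$ and $|f_i'(t)|\le c_2$ for every $t$.
\end{condition}

\begin{condition}\label{cBound}
Almost surely, $|x_{ij}|\le C_x$ for all $i$ and $j$.
\end{condition}

\begin{condition}\label{cEig}
For every $\vD\in\cC$ and every $k$, $\tilde b\|\vD_k\|_2^2\le E[(\vx_i^\top\vD_k)^2]\le B_k\|\vD_k\|_2^2$, where $B_k\le\tilde B$.
\end{condition}

\begin{condition}\label{cCubic}
For every $\vD\in\cC$ and every $k$ with $\vD_k\ne\bm0$,
\begin{equation*}
\tilde d\le\frac{c_1}{c_2\sqrt{B_k}}\,\frac{\{E[(\vx_i^\top\vD_k)^2]\}^{3/2}}{E[|\vx_i^\top\vD_k|^3]}.
\end{equation*}
\end{condition}

These are the four conditions of \citet{LS25}, in the form their proof uses. Their printed Condition 1 bounds the density below on the whole line, which is impossible, and has an infimum of $|f_i'|$ where the supremum is used. We state it as in Condition D.1 of \citet{BC11}. Their Condition 3 mentions an undefined set $\cC_k$, which their proof treats as the set of $k$th blocks of vectors in $\cC$.

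The first theorem is theirs. Its original statement does not define the constant $C^*$, and (a) and (b) supply admissible values.

\begin{theorem}\label{thmLS}
Suppose Conditions \ref{cDens}--\ref{cCubic} hold. For $D_1,D_2>0$, put
\begin{equation*}
\lambda=C_x\sqrt{\frac Kn}+2C_x\sqrt{\frac{D_2K\log p}{n}},\qquad
\delta^*=8C^*\sqrt{\frac{s+1}{n}}\Big[4D_1\sqrt{\log p}+\sqrt{2K}\Big],
\end{equation*}
where either
\begin{equation*}
\text{\rm(a)}\ \ C^*\ge\frac{C_x\sqrt{KD_2}}{D_1},\qquad\text{or}\qquad
\text{\rm(b)}\ \ c_2\ge1\ \text{ and }\ C^*\ge C_x\sqrt{\frac{K}{8D_1}}.
\end{equation*}
If the right side of \eqref{LSbound} is less than $\tilde d$, then
\begin{equation}\label{LSbound}
\|\hat\vb-\vb^*\|_2\le\frac{3}{c_1\tilde b}\bigg[\max\bigg(\delta^*,K\sqrt{\frac{8\tilde B}{n}}\bigg)+c_2\lambda\sqrt s\bigg]
\end{equation}
with probability at least $1-16p^{1-D_1}-2p^{1-D_2}$.
\end{theorem}

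We obtain it by substitution into a bound that holds for a general tuning parameter. Define
\begin{equation*}
q(t)=2(p+1)\exp\Big(-\frac{nt^2}{2KC_x^2}\Big).
\end{equation*}

\begin{theorem}\label{thmMain}
Suppose Conditions \ref{cDens}--\ref{cCubic} hold, and let $\lambda,\eta>0$ satisfy
\begin{equation*}
\delta:=\frac{3}{c_1\tilde b}\Big(8\eta\sqrt{s+1}+\lambda\sqrt s\Big)\le\tilde d .
\end{equation*}
With probability at least $1-q(\lambda)-q(\eta)$, every minimizer of $L_\lambda$ satisfies $\|\hat\vb-\vb^*\|_2<\delta$.
\end{theorem}

Taking $\eta=\lambda$ gives the rate in Corollary 1 of \citet{LS25} without their assumption that $K$ is bounded.

\begin{corollary}
Let Conditions \ref{cDens}--\ref{cCubic} hold with fixed constants, and take $\lambda$ as in Theorem \ref{thmLS} with fixed $D_2>1$. If $p\to\infty$ and $(s+1)K\log p=o(n)$, then $\|\hat\vb-\vb^*\|_2=O_P\big[\sqrt{(s+1)K\log(p)/n}\,\big]$.
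\end{corollary}

The last calculation in the original proof suggests the value $C^*=4C_x$, which (b) covers when $c_2\ge1$ and $K\le128D_1$. No value free of $K$ works in general. The next result, which is not used in proving the theorems, shows that (a) and (b) have the right order.

\begin{proposition}\label{propSharp}
Fix $K\ge1$, $D_1,D_2>1$, $C_x=2$ and $C^*>0$.
\begin{enumerate}
\item[\rm(a)] If the conclusion of Theorem \ref{thmLS} holds for all $n$, $p$ and all models satisfying Conditions \ref{cDens}--\ref{cCubic}, then $C^*\ge C_x\sqrt{KD_2}/(121D_1)$.
\item[\rm(b)] If $D_1=D_2\ge2$ and it holds for all $n$, $p$ and all such models with $c_2=1$, then $C^*\ge C_x\sqrt{K/D_1}/725$.
\end{enumerate}
\end{proposition}

The example for (a) has $c_2<1$, and the example for (b) has $s=0$. We do not decide whether $C^*=4C_x$ would work for all $K$ if the hypotheses $c_2\ge1$ and $s\ge1$ were both added to the theorem. Only a numerical factor is at stake there: for $s\ge1$, Theorem \ref{thmMain} with $\eta=\lambda$ gives the statement for every $C^*>0$ with $13$ in place of the factor $c_2$ in \eqref{LSbound}.

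\section{Conclusion}

The error bound for gQ-Lasso follows from one scalar comparison, one tail bound and convexity. Inequality \eqref{mink} separates the quantiles, and Jensen's inequality recombines them at the cost of a factor $\sqrt K$, which Proposition \ref{propSharp} shows to be necessary. Our bound on the centered loss uses only bounded predictors and the Lipschitz property of the check function. It therefore applies equally to other group-penalized problems in which several Lipschitz losses share the same observations.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}{\Large\bf Supplemental Material}\end{center}

\section{Proofs}

\subsection{Proving Theorems \ref{thmLS} and \ref{thmMain}}

We use Hoeffding's lemma \citep{Hoeffding63}: a centered variable $X$ with values in an interval of length $l$ satisfies $Ee^{\theta X}\le e^{\theta^2l^2/8}$ for all real $\theta$.

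\subsubsection{Definitions}

The change in the loss of one observation is
\begin{equation}\label{ell}
\ell_{ik}(t)=\rho_{\tau_k}(\epsilon_i^k-t)-\rho_{\tau_k}(\epsilon_i^k)=\int_0^t\big[I(\epsilon_i^k\le w)-\tau_k\big]\,dw ,
\end{equation}
a form of the identity of \citet{Knight98}. This function is $1$-Lipschitz and vanishes at $0$. Put
\begin{align*}
R_k(\vu)&=\frac1n\sum_{i=1}^n\ell_{ik}(\vx_i^\top\vu), & R(\vD)&=\sum_{k=1}^KR_k(\vD_k),\\
v_{jk}&=\frac1n\sum_{i=1}^n\big[\tau_k-I(\epsilon_i^k\le0)\big]x_{ij}, & \Lambda&=\max_{0\le j\le p}\Big(\sum_{k=1}^Kv_{jk}^2\Big)^{1/2},
\end{align*}
and let $\bar R_k$ and $\bar R$ be the expectations of $R_k$ and $R$ at a fixed argument. Let $r_1,\ldots,r_n$ be independent uniform signs, independent of the data, and let $\vz=n^{-1}\sum_ir_i\vx_i$. For $\mu>0$ define
\begin{equation*}
W_k=\sup_{\vu\in\Real^{p+1}}\Big\{\mu\big[\bar R_k(\vu)-R_k(\vu)\big]-\mu^2\|\vu\|_1^2\Big\}.
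\end{equation*}
By Condition \ref{cBound} and the quadratic term, this supremum and those in the next proof are bounded. By continuity in $\vu$, they are measurable.

\subsubsection{Lemmas used in the proof of Theorem \ref{thmMain}}

The first lemma is classical symmetrization and contraction \citep{LT91}, carried out one sign at a time with an additive term as in \citet{MZ03}.

\begin{lemma}\label{lemCompare}
If $G:\Real\to\Real$ is convex and nondecreasing, then $EG(W_k)\le EG(\|\vz\|_\infty^2)$.
\end{lemma}

\begin{proof}
Write $h(\vu)=-\mu^2\|\vu\|_1^2$, and let primes denote an independent copy of the data. The map $g\mapsto G(\sup g)$ is convex, so
\begin{align*}
EG(W_k)&\le EG\Big(\sup_{\vu}\Big\{h(\vu)+\frac\mu n\sum_ir_i\big[\ell'_{ik}(\vx_i'^\top\vu)-\ell_{ik}(\vx_i^\top\vu)\big]\Big\}\Big)\\
&\le EG\Big(\sup_{\vu}\Big\{h(\vu)+\frac{2\mu}n\sum_ir_i\ell_{ik}(\vx_i^\top\vu)\Big\}\Big).
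\end{align*}
The first line is Jensen's inequality, with the signs inserted by exchanging observations with their copies. The expression in its braces is the average of two random functions, each distributed as the one in the second line, and this gives the second inequality.

We now replace $\ell_{ik}(\vx_i^\top\vu)$ by $\vx_i^\top\vu$ for one $i$ at a time. Fix the data and all signs except $r_i$. The expression in braces has the form $g(\vu)+r_i\phi(t(\vu))$, where $t(\vu)=2\mu\vx_i^\top\vu/n$ and $\phi$ is $1$-Lipschitz with $\phi(0)=0$. Define numbers $c$ and $m$ by the two equations $\sup(g\pm t)=c\pm m$. Then $g+|t-m|\le c$ everywhere, and so $g\pm\phi(t)\le c\pm\phi(m)$. Since $|\phi(m)|\le|m|$, monotonicity and then convexity of $G$ give
\begin{equation*}
\sum_\pm G\big(\sup[g\pm\phi(t)]\big)\le\sum_\pm G\big(c\pm\phi(m)\big)\le\sum_\pm G(c\pm m)=\sum_\pm G\big(\sup[g\pm t]\big).
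\end{equation*}
Thus the replacement does not decrease the expectation. After $n$ replacements the supremum is $\sup_{\vu}\{2\mu\vz^\top\vu-\mu^2\|\vu\|_1^2\}=\|\vz\|_\infty^2$.
\end{proof}

\begin{lemma}\label{lemTail}
Let $\lambda,\eta,M>0$. With probability at least $1-q(\lambda)-q(\eta)$,
\begin{equation}\label{event}
\Lambda\le\lambda/2\qquad\text{and}\qquad\bar R(\vD)-R(\vD)<2\eta M\ \text{ whenever }\|\vD\|_{2,1}\le M.
\end{equation}
\end{lemma}

\begin{proof}
For $\theta>0$ let $G(w)=\cosh\big(\theta\sqrt{\max(w,0)}\big)$. On $[0,\infty)$ this is a power series in $w$ with positive coefficients, so $G$ is convex and nondecreasing. Given the design, each $z_j$ and each $2v_{jk}$ is an average of $n$ independent centered variables, each confined to an interval of length $2C_x$. Bounding a maximum over $j$ by a sum and applying Hoeffding's lemma, we get
\begin{equation*}
EG(T_k)\le(p+1)e^{\theta^2C_x^2/(2n)}
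\end{equation*}
for $T_k=\max_j(2v_{jk})^2$ and, by Lemma \ref{lemCompare}, for $T_k=W_k$. In both cases the inequalities of Markov and Jensen, with $\theta=nt/(C_x^2\sqrt K)$ and $t>0$, give
\begin{equation}\label{tail}
P\Big(\sum_kT_k\ge t^2\Big)\le\frac{K^{-1}\sum_kEG(T_k)}{G(t^2/K)}\le2(p+1)e^{\theta^2C_x^2/(2n)-\theta t/\sqrt K}=q(t).
\end{equation}
Since $4\Lambda^2\le\sum_k\max_j(2v_{jk})^2$, the first part of \eqref{event} fails with probability at most $q(\lambda)$. For the second part take $\mu=\eta/M$. If $\|\vD\|_{2,1}\le M$, the definition of $W_k$ and \eqref{mink} give
\begin{equation*}
\bar R(\vD)-R(\vD)\le\frac1\mu\sum_kW_k+\mu\sum_k\|\vD_k\|_1^2\le\frac M\eta\sum_kW_k+\eta M .
\end{equation*}
By \eqref{tail}, the right side is less than $2\eta M$ except with probability at most $q(\eta)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thmMain}}

\begin{proof}
Work on the event \eqref{event} with $M=4\delta\sqrt{s+1}$, and suppose that some minimizer has $\|\hat\vb-\vb^*\|_2\ge\delta$. Let $\vb^*+\vD$ be the point of the segment from $\vb^*$ to $\hat\vb$ with $\|\vD\|_2=\delta$. By convexity, $L_\lambda(\vb^*+\vD)\le L_\lambda(\vb^*)$. The integrand in \eqref{ell} is nondecreasing, so $R(\vD)\ge-\sum_{j,k}v_{jk}\Delta_{kj}\ge-\Lambda\|\vD\|_{2,1}$. These two facts and the triangle inequality give
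\begin{equation}\label{basic}
-\frac\lambda2\|\vD\|_{2,1}\le R(\vD)\le\lambda\sum_{j\in\cS}\|\vD^j\|_2-\lambda\sum_{j\notin\bar\cS}\|\vD^j\|_2 .
\end{equation}
Comparing the two ends shows that $\vD\in\cC$, and hence $\|\vD\|_{2,1}\le4\sum_{j\in\bar\cS}\|\vD^j\|_2\le M$. The right end is at most $\lambda\sqrt s\,\delta$, so \eqref{event} yields
\begin{equation}\label{upper}
\bar R(\vD)<\lambda\sqrt s\,\delta+2\eta M=c_1\tilde b\,\delta^2/3 .
\end{equation}

On the other hand, Condition \ref{cDens} shows that $P(\epsilon_i^k\le w\mid\vx_i)-\tau_k$ is within $c_2w^2/2$ of $wf_i(\vx_i^\top\vb_k^*)$. Integrating in \eqref{ell} gives $E[\ell_{ik}(t)\mid\vx_i]\ge c_1t^2/2-c_2|t|^3/6$. Put $t_k=\vx_i^\top\vD_k$. Conditions \ref{cCubic} and \ref{cEig}, with $\|\vD_k\|_2\le\delta\le\tilde d$, give
\begin{equation*}
c_2E|t_k|^3\le c_1Et_k^2\,\frac{(Et_k^2)^{1/2}}{\tilde d\sqrt{B_k}}\le c_1Et_k^2 ,
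\end{equation*}
where $\vD$ is held fixed in the expectations. Therefore $\bar R(\vD)\ge\frac{c_1}{3}\sum_kEt_k^2\ge c_1\tilde b\,\delta^2/3$, which contradicts \eqref{upper}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thmLS}}

\begin{proof}
There is nothing to prove unless $2p^{1-D_2}<1$, which forces $p\ge2$ and $p^{D_2}>4$. With $A=C_x\sqrt{D_2K\log(p)/n}$ we then have
\begin{equation*}
2A\le\lambda\le3A,\qquad q(\lambda)\le4p^{1-2D_2}\le p^{1-D_2}.
\end{equation*}
Also $\delta^*\ge32C^*D_1\sqrt{(s+1)\log(p)/n}$.

Under (a), take $\eta=\lambda$. Then $8\eta\sqrt{s+1}+\lambda\sqrt s\le27A\sqrt{s+1}\le\delta^*$. Under (b), take $\eta=C_x\sqrt{2D_1K\log(p)/n}$. Then $q(\eta)\le4p^{1-D_1}$, $8\eta\sqrt{s+1}\le\delta^*$ and $\lambda\sqrt s\le c_2\lambda\sqrt s$.

In both cases $q(\lambda)+q(\eta)\le16p^{1-D_1}+2p^{1-D_2}$, and $\delta$ is at most the right side of \eqref{LSbound}, hence less than $\tilde d$. Theorem \ref{thmMain} applies.
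\end{proof}

\subsection{Proof of Proposition \ref{propSharp}}

We compute the limit law of the estimator for fixed $p$, following \citet{KF00}. As they do, we use a standard fact: if random convex functions on a Euclidean space converge in finite-dimensional distributions to a finite convex function with an almost surely unique minimizer, then their minimizers converge in distribution to that minimizer.

\begin{proof}
Let $x_{i1},\ldots,x_{ip}$ be independent uniform signs, and let $y_i=sx_{i1}+\sigma e_i$, where $s\in\{0,1\}$ and $e_i$ is an independent standard normal variable. Choose all $\tau_k$ in $[1/2,3/4]$. The conditional density at the $k$th quantile is a constant $\gamma_k\in[0.3/\sigma,0.4/\sigma]$. Moreover $E[\vx_i\vx_i^\top]$ is the identity and $E(\vx_i^\top\vu)^4\le3\|\vu\|_2^4$. The conditions thus hold with $c_1=0.3/\sigma$, $c_2=\sigma^{-2}$, $C_x=2$, $\tilde b=B_k=\tilde B=1$ and $\tilde d=\sigma/10$.

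Fix $p\ge2$ and let $n\to\infty$. The numbers $\lambda_0=\sqrt n\lambda$ and $H=\max(\sqrt n\delta^*,K\sqrt8)$ do not depend on $n$. The right side of \eqref{LSbound} is $10\sigma(H+s\lambda_0/\sigma^2)/\sqrt n$, which is eventually less than $\tilde d$. The array $(\sqrt nv_{jk})$ converges in law to a centered Gaussian array $(V_{jk})$, with
\begin{equation*}
E[V_{jk}V_{jl}]=\min(\tau_k,\tau_l)-\tau_k\tau_l\ge1/8 .
\end{equation*}
For fixed $\vD$, \eqref{ell} shows that $nR(\vD/\sqrt n)+\sqrt n\sum_{j,k}v_{jk}\Delta_{kj}$ is a sum of $n$ independent nonnegative terms, each $O(n^{-1/2})$. Its mean tends to $\sum_k\gamma_k\|\vD_k\|_2^2/2$, and so its variance tends to zero. Hence $n[L_\lambda(\vb^*+\vD/\sqrt n)-L_\lambda(\vb^*)]$ converges in finite-dimensional distributions to
\begin{equation*}
\sum_{j,k}\Big(\frac{\gamma_k}2\Delta_{kj}^2-V_{jk}\Delta_{kj}\Big)+\frac{s\lambda_0}{\sqrt K}\sum_k\Delta_{k1}+\lambda_0\sum_{j>s}\|\vD^j\|_2 .
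\end{equation*}
This limit is strongly convex and separates over $j$. In group $j=s$, its minimizer has entries $(V_{sk}-s\lambda_0/\sqrt K)/\gamma_k$. By the Cauchy--Schwarz inequality the minimizer has norm at least $2.5\sigma|N-s\lambda_0|$, where $N=K^{-1/2}\sum_kV_{sk}$ is centered normal with variance at least $K/8$. If the conclusion of Theorem \ref{thmLS} holds for all $n$, the portmanteau theorem gives
\begin{equation}\label{necessary}
P\big(|N-s\lambda_0|>4H+4s\lambda_0/\sigma^2\big)\le16p^{1-D_1}+2p^{1-D_2}.
\end{equation}
Now let $p\to\infty$, so that $\lambda_0\sim2C_x\sqrt{KD_2\log p}$ and $H\sim32C^*D_1\sqrt{(s+1)\log p}$.

For (a), take $s=1$ and $\sigma=4$. Since $P(N\le0)=1/2$, \eqref{necessary} forces $\lambda_0\le4H+\lambda_0/4$ for large $p$. Thus $6C_x\sqrt{KD_2}\le512\sqrt2\,C^*D_1$, which implies (a).

For (b), take $s=0$ and $\sigma=1$. By the normal tail asymptotics, the left side of \eqref{necessary} is at least $\exp\{-[1+o(1)]64H^2/K\}$, while the right side is $18p^{1-D_1}$. Thus $(256C^*D_1)^2\ge K(D_1-1)\ge KD_1/2$, which implies (b).
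\end{proof}

\begin{thebibliography}{99}

\bibitem[Belloni and Chernozhukov(2011)]{BC11}
Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Annals of Statistics}, 39:82--130.

\bibitem[Bickel et~al.(2009)]{BRT09}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732.

\bibitem[Gross(2011)]{Gross11}
Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Transactions on Information Theory}, 57:1548--1566.

\bibitem[Hoeffding(1963)]{Hoeffding63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Kanade et~al.(2022)]{KRV22}
Kanade, V., Rebeschini, P., and Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

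\bibitem[Kato(2011)]{Kato11}
Kato, K. (2011). Group Lasso for high dimensional sparse quantile regression models. arXiv:1103.1458.

\bibitem[Knight(1998)]{Knight98}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics}, 26:755--770.

\bibitem[Knight and Fu(2000)]{KF00}
Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. \emph{Annals of Statistics}, 28:1356--1378.

\bibitem[Koenker and Bassett(1978)]{KB78}
Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46:33--50.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Li and Sherwood(2025)]{LS25}
Li, S. and Sherwood, B. (2025). Quantile predictions for equity premium using penalized quantile regression with consistent variable selection across multiple quantiles. arXiv:2505.16019.

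\bibitem[Liang et~al.(2015)]{LRS15}
Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In \emph{Proceedings of the 28th Conference on Learning Theory}.

\bibitem[Maurer(2016)]{Maurer16}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

\bibitem[Meir and Zhang(2003)]{MZ03}
Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860.

\bibitem[van~de Geer(2008)]{vdG08}
van~de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Annals of Statistics}, 36:614--645.

\bibitem[van~de Geer(2013)]{vdG13}
van~de Geer, S. (2013). Generic chaining and the $\ell_1$-penalty. \emph{Journal of Statistical Planning and Inference}, 143:1001--1012.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW96}
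van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Yuan and Lin(2006)]{YL06}
Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \emph{Journal of the Royal Statistical Society, Series B}, 68:49--67.

\bibitem[Zou and Yuan(2008)]{ZY08}
Zou, H. and Yuan, M. (2008). Regularized simultaneous model selection in multiple quantiles regression. \emph{Computational Statistics \& Data Analysis}, 52:5296--5304.

\end{thebibliography}

\end{document}
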